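\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[left=2cm,right=2cm,bottom=3cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kr}{\odot}
\newcommand{\kron}{\otimes}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Subspace embedding with random Khatri--Rao products:\\ a short and elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khatri--Rao products of Gaussian random matrices are cheap to store and to apply to data with Kronecker structure. Bujanovi\'c, Grubi\v{s}i\'c, Kressner, and Lam proved that such a product with two factors embeds a $k$-dimensional subspace, with tolerance $\varepsilon$ and failure probability $\delta$, once it has on the order of $k^{3/2}\varepsilon^{-2}+k\log(1/\delta)\varepsilon^{-2}+k^{1/2}\log^2(1/\delta)\varepsilon^{-1}$ columns. This work gives a short proof of their theorem from first principles. The proof follows the trace of one matrix polynomial while the columns are added one by one, and it rests on the moments of the $\chi^2$ distribution and the inequalities of Jensen, H\"older, and Markov. No net, symmetrization, truncation, or concentration theorem is needed. The argument shows, in fact, that on the order of $k\log(k/\delta)\varepsilon^{-2}+\log^2(k/\delta)\varepsilon^{-1}$ columns are enough, which is the optimal order for fixed $\varepsilon<1$.
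\end{abstract}

\section{Introduction}
\label{sec:intro}

Many randomized algorithms in numerical linear algebra begin by compressing their input with a random matrix $\Omega\in\R^{n\times\ell}$, where $\ell\ll n$; see the survey~\cite{MartinssonTropp20}. Their analysis commonly asks that this compression be nearly isometric on a subspace that is not known in advance. Following~\cite{Sarlos06}, one says that $\Omega$ has the $(\varepsilon,\delta,k)$-\emph{oblivious subspace embedding} (OSE) property if every fixed $U\in\R^{n\times k}$ with orthonormal columns satisfies
\begin{equation}
  \label{eq:ose}
  \PP{\|(\Omega^TU)^T(\Omega^TU)-I\|_2>\varepsilon}<\delta .
\end{equation}
The basic question is how many columns $\ell$ this takes. For unstructured Gaussian matrices, $\ell\sim(k+\log(1/\delta))\varepsilon^{-2}$ is sufficient.

\paragraph{Random Khatri--Rao matrices.}
Let $n=\tilde n\hat n$, and let $\tilde\Omega\in\R^{\tilde n\times\ell}$ and $\hat\Omega\in\R^{\hat n\times\ell}$ be independent matrices with i.i.d.\ standard normal entries and columns $\tilde\omega_i$ and $\hat\omega_i$. We study their scaled Khatri--Rao product
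\begin{equation}
  \label{eq:kr}
  \Omega=\frac{1}{\sqrt\ell}\,(\tilde\Omega\kr\hat\Omega)
  =\frac{1}{\sqrt\ell}\,\big[\,\tilde\omega_1\kron\hat\omega_1,\ \ldots,\ \tilde\omega_\ell\kron\hat\omega_\ell\,\big]\in\R^{n\times\ell}.
\end{equation}
Motivated by eigenvalue problems with Kronecker structure, Bujanovi\'c, Grubi\v{s}i\'c, Kressner, and Lam~\cite[Theorem 5]{BGKL} proved, for $k\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, that this matrix satisfies~\eqref{eq:ose} whenever
\begin{equation}
  \label{eq:bgkl}
  \ell\ge C\cdot\big(k^{3/2}\varepsilon^{-2}+k\log(1/\delta)\varepsilon^{-2}+k^{1/2}\log^2(1/\delta)\varepsilon^{-1}\big),
  \qquad C=(2000e^4)^2 .
\end{equation}

The goal of this paper is a simple proof of that theorem, for the whole range of parameters and including the constant. The proof consists of two lemmas. The first bounds the moments of one column. The second says that one more column increases the expectation of $\tr(I+S^p)$, where $S$ is the scaled error matrix, by a factor close to $1$. Markov's inequality with $p\approx2\log(k/\delta)$ then gives~\eqref{eq:ose}, under a weaker requirement than~\eqref{eq:bgkl}.

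\paragraph{Related work.}
The proof in~\cite{BGKL} first establishes a Johnson--Lindenstrauss moment property for a single vector. This step follows Ahle et al.~\cite{Ahle20} and uses symmetrization and Lata{\l}a's theorem on moments of sums~\cite{Latala97}. A net argument and the approximate matrix multiplication theorem of~\cite{CNW16} then lead from vectors to subspaces. With a net alone, one obtains a bound that is quadratic in $k$~\cite{Saibaba25}. A linear bound is known for the weaker, one-sided injection property~\cite{Camano25}. An overview is given in~\cite[Section 15.2]{EKN26}.

Closest to the present paper, and to our knowledge the simplest analysis so far, is the work of Beretta and Musco~\cite{BerettaMusco26}. For a fixed number $d$ of sub-Gaussian factors, they show that $\ell\sim k\varepsilon^{-2}\log^{d+1}(k/(\varepsilon\delta))$ is sufficient. We share their starting point, which is to treat the Gram matrix in~\eqref{eq:ose} as an average of independent rank-one matrices. They convert moments into a tail bound, truncate the columns at a level that depends on $\ell$, estimate the resulting bias, and invoke the matrix Chernoff inequalities~\cite{Tropp12}. Here, one direct calculation (Lemma~\ref{lemma:step}) takes the place of all these steps, including the imported inequalities. For $d=2$, their bound is much better than~\eqref{eq:bgkl} in $k$ but does not imply it: it has $\log^3(1/\delta)$ in place of $\log^2(1/\delta)$, and an additional factor $\log^3(1/\varepsilon)$. Theorem~\ref{thm:main} below improves both bounds for the matrix~\eqref{eq:kr}. The problem is also an instance of covariance estimation with sub-exponential marginals, which is studied by other methods in~\cite{ALPT10,Bahmani25}.

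Although everything we need is proved below, the ideas have precedents. Removing one summand at a time from a trace is the method of Ahlswede and Winter~\cite{AhlswedeWinter02}, who work with the matrix exponential. Using a polynomial of degree $p$ instead of the exponential underlies Lata{\l}a's scalar result~\cite{Latala97}. Our estimate~\eqref{eq:word} is a rank-one variant of a trace inequality that Boedihardjo~\cite[Lemma 2.4]{Boedihardjo15} derived from the Araki--Lieb--Thirring inequality and used, in the same way, for sums of bounded positive semidefinite matrices. Bounds like~\eqref{eq:weak} appear in~\cite{Ahle20,BerettaMusco26,BGKL}. Averaging over a random direction, as in~\eqref{eq:strong}, is a classical way to compare weak and strong moments; see~\cite{Gordon69}, and~\cite{LatalaNayar19} for general norms.

\paragraph{Structure of the paper.}
Section~\ref{sec:ose} contains the complete proof. Section~\ref{sec:further} states two complements, a matching lower bound and an extension to more factors. They play no role in Section~\ref{sec:ose} and are proved in the Appendix.

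\section{Oblivious subspace embedding, one column at a time}
\label{sec:ose}

Throughout this section, $\Omega$ is the matrix~\eqref{eq:kr} and $U\in\R^{n\times k}$ is a fixed matrix with orthonormal columns. Then
\begin{equation}
  \label{eq:sum}
  (\Omega^TU)^T(\Omega^TU)-I=\frac1\ell\sum_{i=1}^{\ell}\big(x_ix_i^T-I\big),
  \qquad x_i=U^T(\tilde\omega_i\kron\hat\omega_i).
\end{equation}
The $x_i$ are independent copies of $x=U^T(\tilde\omega\kron\hat\omega)\in\R^k$, where $\tilde\omega$ and $\hat\omega$ are independent standard Gaussian vectors. Note that $\E[xx^T]=U^T(I\kron I)U=I$.

\subsection{Moments of a single column}

\begin{lemma}
\label{lemma:moments}
For every integer $j\ge2$, we have $\big\|\E[(xx^T)^j]\big\|_2\le j^{\,j+1}(k+j-1)^{j-1}$.
\end{lemma}

\begin{proof}
Let $\mu_m=m(m+2)\cdots(m+2j-2)$ be the $j$th moment of the $\chi^2$ distribution with $m$ degrees of freedom. Comparing the geometric and arithmetic means of the factors gives $\mu_m\le(m+j-1)^j$.

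Let $v\in\R^k$ be a unit vector, and reshape $Uv$ into a matrix $A\in\R^{\hat n\times\tilde n}$, so that $\langle x,v\rangle=\hat\omega^TA\tilde\omega$ and $\|A\|_F=1$. Given $\tilde\omega$, the variable $\langle x,v\rangle$ is centered normal with variance $\|A\tilde\omega\|_2^2$. By the SVD of $A$, this variance is a convex combination of squares of standard normal variables. Jensen's inequality thus yields
\begin{equation}
  \label{eq:weak}
  \E\langle x,v\rangle^{2j}=\mu_1\,\E\|A\tilde\omega\|_2^{2j}\le\mu_1^2 .
\end{equation}
Next, let $g\in\R^k$ be a standard Gaussian vector independent of $x$. Conditioning once on $x$ and once on $g$, we find
\begin{equation}
  \label{eq:strong}
  \mu_1\,\E\|x\|_2^{2j}=\E\langle x,g\rangle^{2j}\le\mu_1^2\,\E\|g\|_2^{2j}=\mu_1^2\mu_k .
\end{equation}
By H\"older's inequality, \eqref{eq:weak} and~\eqref{eq:strong}, every unit vector $v$ satisfies
\[
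  0\le v^T\E[(xx^T)^j]\,v=\E\big[\|x\|_2^{2j-2}\langle x,v\rangle^2\big]
  \le(\mu_1\mu_k)^{1-1/j}\mu_1^{2/j}\le j^{\,j+1}(k+j-1)^{j-1}. \qedhere
\]
\end{proof}

\subsection{Adding one column}

For an even integer $p\ge2$ and a symmetric matrix $S\in\R^{k\times k}$, we set
\[
  \Phi(S)=\tr(I+S^p).
\]
Clearly, $\Phi(0)=k$ and $\Phi(S)\ge1+\|S\|_2^p$.

\begin{lemma}
\label{lemma:step}
Let $t>0$ satisfy $12\,p(k+p)\,t\le1$. Then, for every fixed symmetric $S\in\R^{k\times k}$,
\[
  \E\,\Phi\big(S+t(xx^T-I)\big)\le(1+64\,kp^2t^2)\,\Phi(S).
\]
\end{lemma}

\begin{proof}
Set $M=S-tI$, write $x=\|x\|_2\,u$ with a unit vector $u$, and multiply out $(M+txx^T)^p$. There are $\binom pj$ products in which the factor $txx^T$ occurs exactly $j$ times. For $j\ge1$, by cyclicity, the trace of such a product has the form
\[
  t^j\|x\|_2^{2j}\,(u^TM^{a_1}u)\cdots(u^TM^{a_j}u),\qquad a_1,\ldots,a_j\ge0,\quad a_1+\cdots+a_j=p-j .
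\]
For $j=1$, this is $t\,x^TM^{p-1}x$, which has expectation $t\tr(M^{p-1})$. For $j\ge2$, let $w=u^T(I+M^p)u\ge1$. Jensen's inequality in an eigenbasis of $M$ shows that $|u^TM^au|\le w^{a/p}$ for $0\le a\le p$. The trace is therefore at most
\begin{equation}
  \label{eq:word}
  t^j\|x\|_2^{2j}\,w=t^j\tr\big((xx^T)^j(I+M^p)\big).
\end{equation}
As $I+M^p$ is positive definite, the expectation of~\eqref{eq:word} is at most $t^j\|\E[(xx^T)^j]\|_2\,\Phi(M)$. Summing over all products gives
\begin{equation}
  \label{eq:expansion}
  \E\,\Phi(M+txx^T)\le\Phi(M)+pt\tr(M^{p-1})+\eta\,\Phi(M),
  \qquad \eta=\sum_{j=2}^p\binom pj t^j\big\|\E[(xx^T)^j]\big\|_2 .
\end{equation}

To return from $M$ to $S$, we apply the scalar inequalities $(\lambda+t)^p\ge\lambda^p+pt\lambda^{p-1}$ and $|\lambda|^{p-1}\le1+\lambda^p$ to the eigenvalues of $M$:
\[
  \Phi(S)\ge\Phi(M)+pt\tr(M^{p-1})\ge(1-pt)\,\Phi(M).
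\]
Since $pt\le1/36$, the bound in~\eqref{eq:expansion} is at most $(1+\frac{36}{35}\eta)\,\Phi(S)$.

It remains to estimate $\eta$. By Lemma~\ref{lemma:moments}, together with $\binom pj\le(ep/j)^j$, $k+j-1\le\min\{jk,\,k+p\}$ and $ept(k+p)\le1/4$,
\begin{equation}
  \label{eq:eta}
  \eta\le\sum_{j=2}^p(ept)^j\,j\,(k+j-1)^{j-1}
  \le k(ept)^2\sum_{j=2}^\infty\frac{j^2}{4^{j-2}}
  =\frac{212}{27}\,e^2kp^2t^2\le60\,kp^2t^2 .
\end{equation}
The claim follows from $\frac{36}{35}\cdot60<64$.
\end{proof}

The estimate~\eqref{eq:eta} explains why no truncation is needed, even though $\|x\|_2^2$ has no exponential moments. The factor $j^j$ in Lemma~\ref{lemma:moments} is cancelled by the binomial coefficient. The remaining factor grows at most geometrically, because the expansion ends at $j=p$.

\subsection{Subspace embedding property}

\begin{theorem}
\label{thm:main}
Let $k\ge1$ be an integer, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $L=\lceil\log(k/\delta)\rceil$. The matrix $\Omega$ from~\eqref{eq:kr} has the $(\varepsilon,\delta,k)$-OSE property whenever
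\begin{equation}
  \label{eq:main}
  \ell\ge2000\,\big(kL\,\varepsilon^{-2}+L^2\varepsilon^{-1}\big).
\end{equation}
\end{theorem}

\begin{proof}
Choose $p=2L$ and $t=e/(\varepsilon\ell)$. Because $48e<256e^2<2000$, the condition~\eqref{eq:main} ensures that
\[
  12\,p(k+p)\,t\le\frac{48e\,(kL+L^2)}{\varepsilon\ell}\le1
  \qquad\text{and}\qquad
  64\,kp^2t^2\ell=\frac{256e^2\,kL^2}{\varepsilon^2\ell}\le L .
\]
Let $S_0=0$ and $S_i=S_{i-1}+t(x_ix_i^T-I)$. As $x_i$ is independent of $S_{i-1}$, we can apply Lemma~\ref{lemma:step} conditionally in each of the $\ell$ steps, and obtain
\[
  \E\,\Phi(S_\ell)\le k\,(1+64\,kp^2t^2)^\ell\le ke^{L}.
\]
By~\eqref{eq:sum}, the event in~\eqref{eq:ose} is the event $\|S_\ell\|_2>t\ell\varepsilon=e$, on which $\Phi(S_\ell)>1+e^{2L}$. By Markov's inequality, its probability is at most $ke^L/(1+e^{2L})<ke^{-L}\le\delta$.
\end{proof}

\begin{corollary}[{\cite[Theorem 5]{BGKL}}]
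\label{cor:bgkl}
Let $k\ge1$ be an integer, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. The matrix $\Omega$ from~\eqref{eq:kr} has the $(\varepsilon,\delta,k)$-OSE property whenever~\eqref{eq:bgkl} holds. Moreover, the constant $C=(2000e^4)^2$ can be lowered to $C=20000$.
\end{corollary}

\begin{proof}
From $1+\log k\le2\sqrt k$ we get $L\le2\sqrt k+\log(1/\delta)$, and hence
\[
  kL\varepsilon^{-2}+L^2\varepsilon^{-1}
  \le\big(2k^{3/2}+k\log(1/\delta)\big)\varepsilon^{-2}+\big(8k+2\log^2(1/\delta)\big)\varepsilon^{-1}.
\]
This is at most $10$ times the expression in parentheses in~\eqref{eq:bgkl}, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Optimality and products with more factors}
\label{sec:further}

For fixed $\varepsilon$, Theorem~\ref{thm:main} asks for $\ell\sim k\log(k/\delta)+\log^2(k/\delta)$. This order cannot be lowered, as a subspace spanned by rank-one vectors with a common factor shows. Such subspaces were found to be unfavorable in the experiments of~\cite[Example 6]{BGKL}. For them, $x$ is a Gaussian vector times an independent normal variable, a distribution already used in~\cite[Section 4]{ALPT10} to exhibit a logarithmic loss in covariance estimation. The next statement makes the dependence on $\delta$ in that example explicit.

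\begin{proposition}
\label{prop:lower}
Let $k\le\max\{\tilde n,\hat n\}$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, and assume that $\Lambda=\log(k/(34\delta))$ is positive. If the matrix $\Omega$ from~\eqref{eq:kr} has the $(\varepsilon,\delta,k)$-OSE property, then $\ell\ge\max\{k\Lambda/4,\ \Lambda^2/8\}$.
\end{proposition}

The distribution of the columns entered Section~\ref{sec:ose} only through $\E[xx^T]=I$ and the upper bound in~\eqref{eq:weak}. The same proof therefore covers the setting of~\cite{BerettaMusco26}.

\begin{proposition}
\label{prop:order}
Let $d\ge2$, $K\ge1$ and $\Omega=\ell^{-1/2}(\Omega^{(1)}\kr\cdots\kr\Omega^{(d)})$. Assume that all $d\ell$ columns of the factors are independent, and that each such column $\omega$ satisfies $\E[\omega\omega^T]=I$ and $\E\langle\omega,a\rangle^{2j}\le(Kj)^j$ for all unit vectors $a$ and integers $j\ge1$. With $k,\varepsilon,\delta,L$ as in Theorem~\ref{thm:main}, the matrix $\Omega$ has the $(\varepsilon,\delta,k)$-OSE property whenever
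\[
  \ell\ge C_{d,K}\,\big(kL\,\varepsilon^{-2}+(k+L)L^{d-1}\varepsilon^{-1}\big),
\]
where $C_{d,K}$ depends only on $d$ and $K$.
\end{proposition}

For fixed $d$, $K$, $\varepsilon$ and $\delta$, this gives $\ell\sim k\log^{d-1}k$, compared with $k\log^{d+1}k$ in~\cite{BerettaMusco26}. Unlike that work, we do not track the growth of the constant with $d$.

\section{Conclusions}

The subspace embedding theorem of~\cite{BGKL} follows from a moment bound for one column and the expansion of one matrix power. This direct route also replaces $k^{3/2}$ by $k\log k$, removes the factor $k^{1/2}$ in front of $\log^2(1/\delta)$, and reduces the constant. For fixed $\varepsilon<1$, the resulting order is optimal when one factor has at least $k$ rows. We do not claim that the factor $\log(k/\delta)$ is needed in the term $k\varepsilon^{-2}$ as $\varepsilon\to0$.

\section{Appendix}

This section supplies the proofs of the two complements from Section~\ref{sec:further}.

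\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By symmetry, we may assume that $k\le\hat n$. For $U=[e_1\kron e_1,\ldots,e_1\kron e_k]$ we have $x=\gamma g$, where $\gamma\in\R$ and $g\in\R^k$ are independent and standard Gaussian. As $\varepsilon<1$, the matrix $\Omega^TU$ has rank $k$ with positive probability, so $\ell\ge k$.

Let $q=\PP{\|x\|_2^2>2\ell}$. By~\eqref{eq:sum}, the embedding fails as soon as $\|x_i\|_2^2>2\ell$ for one index $i$. Hence $e^{-q\ell}\ge(1-q)^\ell>1-\delta\ge e^{-2\delta}$, which gives $q<2\delta/\ell\le2\delta/k$.

On the other hand, $(\sqrt s+y)^2/2\le s+y^2$ implies, for $s\ge0$,
\[
  \PP{\gamma^2>s}=\sqrt{2/\pi}\int_0^\infty e^{-(\sqrt s+y)^2/2}\,\mathrm dy\ge e^{-s}/\sqrt2 .
\]
The Paley--Zygmund inequality states that $\PP{Z>\E Z/2}\ge(\E Z)^2/(4\,\E Z^2)$ for $Z\ge0$ with $0<\E Z^2<\infty$. It yields $\PP{\|g\|_2^2>k/2}\ge k/(4(k+2))\ge1/12$. Using this bound first, and then only the first entry of $g$, we obtain
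\[
  q\ge\tfrac1{12}\,\PP{\gamma^2>4\ell/k}\ge\tfrac1{17}\,e^{-4\ell/k}
  \qquad\text{and}\qquad
  q\ge\PP{\gamma^2>\sqrt{2\ell}}^2\ge\tfrac12\,e^{-\sqrt{8\ell}} .
\]
Together with $q<2\delta/k$, this shows that $4\ell/k\ge\Lambda$ and $\sqrt{8\ell}\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $z=\omega^{(1)}\kron\cdots\kron\omega^{(d)}$ be a column of $\sqrt\ell\,\Omega$ and let $x=U^Tz$, so that $\E[xx^T]=I$. Write $\|Z\|_{L^j}=(\E|Z|^j)^{1/j}$. We first repeat an induction from~\cite{Ahle20,BerettaMusco26}. For any vector $a$, we have $\langle z,a\rangle=\langle\omega^{(d)},y\rangle$, where $y_i=\langle\omega^{(1)}\kron\cdots\kron\omega^{(d-1)},a_i\rangle$ and the $a_i$ are the slices of $a$ along the last mode. Conditioning on $y$ and using the triangle inequality gives $\|\langle z,a\rangle^2\|_{L^j}\le Kj\sum_i\|y_i^2\|_{L^j}$. By induction on $d$,
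\[
  \|\langle z,a\rangle^2\|_{L^j}\le(Kj)^d\|a\|_2^2 .
\]
With $a=Uv$, this takes the place of~\eqref{eq:weak}.

Set $\kappa=eK^d$. Since $\mu_1\ge j!\ge(j/e)^j$, the averaging in~\eqref{eq:strong} now gives $(\E\|x\|_2^{2j})^{1/j}\le\kappa j^{d-1}(k+j-1)$. By H\"older's inequality,
\[
  \big\|\E[(xx^T)^j]\big\|_2\le(\kappa j^{d-2})^j\,j^{\,j+1}(k+j-1)^{j-1}.
\]
If $12\kappa\,p^{d-1}(k+p)\,t\le1$, the quantity $\eta$ from~\eqref{eq:expansion} therefore satisfies
\[
  \eta\le k(e\kappa pt)^2\sum_{j=2}^p j^{2d-2}\big(e\kappa\,p^{d-1}(k+p)\,t\big)^{j-2}
  \le k(e\kappa pt)^2\sum_{j=2}^\infty\frac{j^{2d-2}}{4^{j-2}} .
\]
For such $t$, Lemma~\ref{lemma:step} thus holds for each column, with $64$ replaced by a constant $c_{d,K}$. For $p=2L$ and $t=e/(\varepsilon\ell)$, the assumption on $\ell$ with $C_{d,K}$ large enough guarantees both this restriction on $t$ and $c_{d,K}\,kp^2t^2\ell\le L$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
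\end{proof}

\end{document}
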